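# Buying Data under False Identities and Outside Stakes: The Effect of Negative Payments and Money Burning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an open market in which an analyst buys unverifiable, locally private data from individuals whose privacy costs she does not know. Every party, the analyst included, may file any number of reports under false names and may have a private stake of up to $V$ in the published conclusion. The market has one round, and an escrow executes the payment rule. Players are risk neutral and share a prior on finitely many states and signals. Costs are independent of data, and the population is Poisson with a mean between $N$ and a constant multiple of $N$.

We construct a mechanism with an exact Bayesian Nash equilibrium, the same for all stakes, in which nobody uses a false name and the error probability is at most $p$. Its budget is $O(c\ell)$, where $\ell=\ln(e(1+V/c)/p)$, whenever a large enough multiple of $\ell$ individuals are expected to value privacy at $c$ or less. The budget is thus logarithmic in the stake, and it vanishes as $N$ grows if valuations can be arbitrarily low. For the money spent, the error exponent is optimal up to a constant factor. So is the exponent of the tolerated stake, among mechanisms that expose honest individuals to comparable risk.

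The mechanism uses negative payments and burns money, and we show that both are needed. Without burning, no equilibrium conveys any information. Without negative payments, only an $e^{-\Omega(N)}$ fraction of the budget can reach the individuals in expectation.

## 1 Introduction

Ratings, surveys and other personal reports increasingly determine prices, rankings and the settlement of contracts. The people who hold such data want their privacy protected, and they often have no reason to trust the party that collects it. Local differential privacy lets them randomize their own reports, and payments can compensate them for what still leaks.

Wang, Ying and Zhang [23] showed that this compensation can be very small. In their market an analyst learns a binary state from $N$ individuals with private signals and private valuations of privacy. Negative payments make uninformative reports unprofitable, so only the few individuals with the lowest valuations take part. The total payment tends to zero as $N$ grows.

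**Trust model.** The local model removes the need to trust the analyst with data, but the market of [23] still relies on three assumptions. Each individual files at most one report. The analyst files none, although she collects the fines. Nobody cares which conclusion is reached. These assumptions matter most where the market is cheapest, because a few fabricated reports can outvote a few genuine ones.

We drop all three. We keep an escrow, such as a smart contract, that accepts simultaneous reports and applies the announced rule. It cannot tell who wrote a report, and it never learns the state. It can *burn* money, that is, pay it to nobody in the market.

**Outside stakes and the role of negative payments.** A party who gains $V$ from a wrong conclusion is deterred only by a comparable loss. Negative payments allow this loss to come from deposits, which honest individuals almost always recover. However, the escrow cannot distinguish an attack from an unlucky sample, so honest individuals must be compensated for occasional false alarms. The same rule must also stop an individual from filing a profitable report twice, and stop the analyst from provoking fines.

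**Main Results.** We ask two questions. (1) Can accurate data still be bought at vanishing cost? (2) Which instruments does the analyst need? We answer both for one-round mechanisms and risk-neutral players with a common prior. The signal structure is finite with full support, costs are independent of data, and the mean population size is known up to a constant factor.

- **Behavior under false identities and stakes.** We design a mechanism with an equilibrium in which individuals below a cost threshold file at most one randomized report and everybody else stays silent. No single player gains by deviating, whatever her stake in $[0,V]$ and however many identities she uses (Theorem 2).

- **Tradeoff among accuracy, stake and budget.** Suppose that about $\lambda$ individuals have costs below $c$, with $\lambda$ above a constant. A budget of $O(\lambda c)$ gives error $e^{-\Omega(\lambda)}$ and withstands stakes up to $c\,e^{\Omega(\lambda)}$ (Theorems 1 and 3). For this expenditure the error cannot be below $e^{-O(\lambda)}$, even if false names are impossible. For an accurate mechanism, the stake cannot exceed $e^{O(\lambda)}$ times the sum of the payment and the risk borne by honest individuals (Theorem 4).

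- **Necessity of the two instruments.** If no money is burned, the reports are independent of the state in every equilibrium (Theorem 5). If payments are nonnegative, the expected payment is an exponentially small fraction of the budget (Theorem 6). Both results hold already for $V=0$.

For example, take uniformly distributed costs, a fixed stake $V>0$ and a fixed small error probability. Among mechanisms whose risk is polynomially small in $N$, the least budget is $\Theta(\ln^2N/N)$. Without negative payments the budget must be $e^{\Omega(N)}$, and without burning no budget suffices.

**Related Work.** Markets for differentially private data originate with Ghosh and Roth [12]; see [8] for optimal mechanisms with verifiable data. Unverifiable private data is bought in [11,23,24] by peer prediction [19]. Screening by negative payments appears in [23,26]. These papers assume one report per person and an analyst who does not report.

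Peer prediction that tolerates a bounded number or share of colluding or false identities is studied in [15,28]. Reporters with a stake in the outcome are studied in [10,13], for a fixed set of reporters. The oracle of [25] ties the cost of manipulation to the value of a voting token, and the recent design in [22] needs Sybil-resistant identities. We know of no earlier result that handles unlimited identities, a self-interested buyer and outside stakes together.

False-name attacks go back to [7,27], and deviations by the designer are the subject of credible mechanisms [1]. Burning as a remedy is familiar from team incentives [14] and transaction fees [4,21]. Mazorra and Della Penna [18] show that a prior-free, false-name-proof division of a prize among $n$ claimants distributes at most an $n2^{1-n}$ fraction of it. Theorem 6 is a Bayesian counterpart in which the claimants hold information. For consensus protocols, Budish [2] argues that rewards must scale with the value of an attack, and [3] analyzes confiscation as an alternative. Our proof of Theorem 5 uses a simulation argument of the kind found there.

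Several ingredients are borrowed. Our basic score is a Crémer–McLean lottery [5], analyzed by comparison with multi-valued randomized response [16]. As in [24], we first design payments as if the state were known. Our congestion charge uses the kernel of the Peer Truth Serum [9], with the opposite sign and conditioned on the state. The attack in Theorem 4 is related to symmetrization of arbitrarily varying channels [6].

## 2 Model

**Players.** The players are the analyst and $M$ individuals, all risk neutral. A random variable $Z$ takes values in $[1,\kappa]$, and given $Z$, the number $M$ is Poisson with mean $NZ$, where $N\ge1$. Put $\bar N=N\,\mathbb EZ$. Some uncertainty about $M$ is essential to the problem, since otherwise a roll call would expose every extra report.

An individual, knowing that she is present, reweights the law of $Z$ by $Z/\mathbb EZ$. Given $Z$, she sees the others as a Poisson population of mean $NZ$ [20]. We write $\mathbb E^*$ for her expectation. By the Mecke formula [17], the expected sum of a quantity over all individuals is $\bar N$ times its $\mathbb E^*$-expectation for one individual.

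**Prior distributions.** The state $W$ lies in a finite set $\Omega$ with $|\Omega|\ge2$. Its prior $\pi$ has $\pi_0=\min_w\pi(w)>0$. Given $W=w$, the signals are i.i.d. on a finite set with law $\theta_w$, and $\theta_0=\min_{w,s}\theta_w(s)>0$. Let $\bar\theta(s)$ be the marginal probability of signal $s$, and $\mu_s$ the posterior of $W$ given $s$. We assume that the laws $\theta_w$ are distinct and that the posteriors $\mu_s$ are distinct. This includes the binary model of [23].

The cost coefficients $C_i>0$ are i.i.d. with a continuous CDF $F$. The costs, the population size and the pair (state, signals) are independent. All these distributions are common knowledge.

**Mechanisms.** A mechanism has a countable message set $\mathcal X$. A *submission* is a finite, possibly empty, multiset of messages, written as a count vector $a$. We write $|\cdot|$ for the $\ell_1$ norm, and all distances are in this norm. The mechanism sees only the *board* $n$, the sum of all submissions. It specifies

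- a bounded payment $R(x,n)$, of either sign, for each copy of message $x$;
- an amount $\beta(n)\ge0$ to be burned;
- a distribution $\psi(\cdot\mid n)$ for the published conclusion $\hat W\in\Omega$.

The author of $a$ receives $\langle a,R(n)\rangle=\sum_xa_xR(x,n)$. The analyst funds the payments and the burning, so the *budget* is
$$B=\sup_n\{\langle n,R(n)\rangle+\beta(n)\}.$$

**Types and strategies.** An individual with cost coefficient $c$ chooses a channel $Q=\sigma_c$ from signals to submissions. Its privacy level is
$$\zeta(Q)=\sup_{a,s,s'}\ln\frac{Q(a\mid s)}{Q(a\mid s')},$$
with $0/0=1$. The analyst has no signal and chooses a random submission $A$. All submissions are simultaneous. They have finite expected size, both for each type and on average over types. We write $H$ for the sum of the individuals' submissions. Under $\mathbb E^*$, it is the sum over the *other* individuals.

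**Payoff functions.** Each player has a private *stake* $v:\Omega\times\Omega\to[0,V]$. An individual who draws her submission $a$ from $Q$ obtains
$$\mathbb E^*\big[\langle a,R(H+A+a)\rangle+v(W,\hat W)\big]-c\,\zeta(Q).$$
The analyst gets back whatever her own messages earn, so she obtains
$$\mathbb E\big[v(W,\hat W)-\langle H,R(H+A)\rangle-\beta(H+A)\big].$$
She can subtract $A$ from the board, so her messages do not affect what she herself learns.

**Mechanism Design.**

**Definition 1.** A pair $(\sigma,A)$ is an *equilibrium* if, when all stakes are zero, $\sigma_c$ is a best response for every $c$ and $A$ is a best response for the analyst. A strategy $\sigma$ is a *$V$-robust equilibrium* if these conditions hold with $A=0$ for every stake with values in $[0,V]$.

For an equilibrium, let $p_e=\mathbb P(\hat W\ne W)$, and let $P=\mathbb E\langle H,R(H+A)\rangle$ be the expected payment to the individuals. Let $U(c)$ be the payoff of type $c$ with zero stake. Silence guarantees $U(c)\ge0$, and the Mecke formula gives
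$$P=\bar N\,\mathbb E\big[U(C)+C\zeta(\sigma_C)\big].\tag{1}$$

The total fine on a board is $\Phi(n)=\sum_xn_x\max\{-R(x,n),0\}$. The *risk* of a $V$-robust equilibrium is $L=(\mathbb E\,\Phi(H)^2)^{1/2}$.

Throughout, $K\ge1$ and all implicit constants depend only on $\pi$, the laws $\theta_w$ and $\kappa$. The value of $K$ may differ between statements.

## 3 Robust Mechanisms with Vanishing Budget

**Theorem 1.** *There is a constant $K$ with the following property. Let $p\in(0,1)$, $V\ge0$, $c>0$ and $\ell=\ln(e(1+V/c)/p)$. If $NF(c)\ge K\ell$, then some mechanism with budget $B\le Kc\ell$ has a $V$-robust equilibrium with $p_e\le p$.*

*In particular, if $F(c)>0$ for all $c>0$, then for fixed $p$ and $V$ the required budget tends to zero as $N\to\infty$.*

The mechanism has two parameters, a cost threshold $c_{\rm th}$ and the stake bound $V$. Put $\lambda=NF(c_{\rm th})$. We state the rule first and then define its components. The positive constants $\eta,b,\gamma,c_0,K_1$ are fixed in Appendix A.

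**Payment Mechanism $\mathcal M(c_{\rm th},V)$**

1. The analyst places $B$ in escrow. Each message comes with a deposit that covers its largest possible fine.
2. If the board $n$ lies in the cell $\mathcal C_w$, each message $x$ is paid
$$R(x,n)=u\,\big(g(x,w)-\gamma\,q_w(x,n)+\xi(x,w)\big).$$
3. If $n$ lies in no cell, the board is *void*, and each message is paid $-\Gamma/\max\{|n|,\lambda\}$, where $\Gamma=K_1(V+\lambda^2u)$.
4. The remainder $\beta(n)=B-\langle n,R(n)\rangle$ is burned, where $B=\max_n\langle n,R(n)\rangle$.
5. With $\omega=e^{-c_0\lambda}$, conclusion $j$ is published with probability
$$\psi(j\mid n)=(1-|\Omega|\sqrt\omega)\,\mathbb 1_{\{\hat w(n)=j\}}+\sqrt\omega+\sum_{w}\mathbb 1_{\{n\in\mathcal C_w\}}\sum_xd_j(x,w)\,n_x .$$

*Messages and cells.* The set $\mathcal X$ consists of the signals $x$ for which $\mu_x$ is a vertex of the convex hull of all posteriors. Let $k=|\mathcal X|$. When $\theta_w$ is used as a vector, it is restricted to $\mathcal X$. Define
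$$I_w=\{z\theta_w:1\le z\le\kappa\},\qquad \mathcal C_w=\{n:\operatorname{dist}(n/\lambda,I_w)\le\eta\}.$$
Let $\hat w(n)$ be the state whose segment $I_w$ is nearest to $n/\lambda$, with ties broken in a fixed way.

*The score.* For $x\in\mathcal X$, choose $h_x:\Omega\to\mathbb R$ with mean zero under $\mu_x$ and negative mean under every other $\mu_s$. This is possible because $\mu_x$ is a vertex. Scale $h_x$ to have mean $-1$ under $\pi$, and put
$$g(x,w)=\frac1{\bar\theta(x)}+\Big(b-1+\frac1{\bar\theta(x)}\Big)h_x(w),\qquad G(x,s)=\sum_w\mu_s(w)g(x,w).$$

Call a channel *simple* if it never submits more than one message. For a simple $Q$, let $G(Q)=\sum_{s,x}\bar\theta(s)Q(x\mid s)G(x,s)$. Let $\rho$ be the supremum of $G(Q)/\zeta(Q)$ over simple channels with $0<\zeta(Q)<\infty$, and set $u=c_{\rm th}/\rho$.

*The intended strategy.* For $c\ge c_{\rm th}$, let $\sigma_c$ be silence. For $c<c_{\rm th}$, let $\sigma_c$ be a simple channel that maximizes
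$$u\,G(Q)-c\,\zeta(Q).\tag{2}$$
Let $\nu_w\in\mathbb R^{\mathcal X}$ be $N$ times the expected submission of one individual in state $w$. Put $p_w=\nu_w/|\nu_w|$.

*The congestion charge.* Define
$$q_w(x,n)=\frac{n_x-1}{p_w(x)}-(|n|-1).$$

*The corrections.* Let $e_x$ be the submission consisting of the single message $x$. The small numbers $\xi(x,w)$ and $d_j(x,w)$ solve the linear equations
$$\mathbb E^*[R(x,H+e_x)\mid W=w]=u\,g(x,w),\tag{3}$$
$$\mathbb E^*[\psi(j\mid H+e_x)-\psi(j\mid H)\mid W=w]=0,\tag{4}$$
for all $x,w,j$, where $H$ is generated by $\sigma$.

## 4 Bayesian Nash Equilibrium

**Theorem 2.** *There is a constant $K$ such that, if $\lambda\ge K$ and $V\le c_{\rm th}e^{\lambda/K}$, then $\mathcal M(c_{\rm th},V)$ is well defined and $\sigma$ is a $V$-robust equilibrium. In this equilibrium:*

- *individuals with $c<c_{\rm th}$ submit at most one randomized message;*
- *all other individuals, and the analyst, submit nothing.*

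The proof is in Appendix A. Each component answers one kind of deviation.

The score $g$ makes an uninformed message unprofitable. Equation (4) removes the influence of an individual's single message on the law of the conclusion, so her stake cannot affect her choice among simple channels.

The congestion charge has mean zero for a single message, but its mean grows quadratically with the size of a large submission. Its total over the board is a chi-square statistic minus a linear term. It therefore adds only $O(\lambda u)$ to the budget.

The cells stop submissions large enough to change the conclusion. Such a submission may look genuine in one state, but it voids the board in another, and its author does not know the state. Finally, burning makes the analyst's outlay constant, so she has the incentives of an uninformed outsider.

When the population size is known well enough, even knowing the state does not help a manipulator. Let
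$$\kappa^*=\min_{w\ne w'}\max_s\frac{\theta_w(s)}{\theta_{w'}(s)}>1 .$$
For binary signals that equal the state with probability $\theta>1/2$, this is $\theta/(1-\theta)$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\kappa<\kappa^*$. With probability at least $1-e^{-\lambda/K}$, every submission $a$ with $\hat w(H+a)\ne W$ satisfies $\langle a,R(H+a)\rangle\le-V$. This holds even if $a$ is chosen after seeing $W$ and $H$.*

## 5 Accuracy and Payment

**Theorem 3.** *There is a constant $K$ such that, if $\lambda\ge K$ and $V\le c_{\rm th}e^{\lambda/K}$, the equilibrium of Theorem 2 satisfies*
$$p_e\le e^{-\lambda/K},\qquad B\le K\lambda c_{\rm th},\qquad L\le K\lambda^2c_{\rm th}.$$
*A deposit of $K(V/\lambda+\lambda c_{\rm th})$ per message suffices, and the board is void with probability at most $e^{-\lambda/K}$.*

**Parameter Selection Procedure.** Let $K_0$ be a constant valid in Theorems 2 and 3. Given $p$ and $V$, choose $c_{\rm th}$ so that
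$$NF(c_{\rm th})=K_0\ln\big(e(1+V/c_{\rm th})/p\big).\tag{5}$$

Appendix B proves Corollary 1 and Theorem 3, and shows that this choice yields Theorem 1. The next theorem, proved in Appendix C, is the converse.

**Theorem 4.** *Consider an equilibrium of any mechanism. Let $c>0$ and $m=NF(c)+P/c$.*

- *The error satisfies $p_e\ge\pi_0e^{-\kappa m}$.*
- *There is a constant $K$ such that, if the equilibrium is $V$-robust and $p_e\le1/K$, then*
$$V\le K\big(P/N+Le^{Km}\big).$$

The first bound uses only $U(c)\ge0$, so it also holds when false names are impossible.

A mechanism that pays $O(\lambda c_{\rm th})$ has $m=O(\lambda)$ at $c=c_{\rm th}$, so its error is at least $e^{-O(\lambda)}$. If it is accurate and its risk is at most $c_{\rm th}e^{O(\lambda)}$, it withstands stakes of at most $c_{\rm th}e^{O(\lambda)}$. Both exponents in Theorem 3 are therefore optimal up to constant factors. We do not claim optimality in $V$ without a restriction on risk.

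For an example, let $F$ be uniform on $[0,1]$, and fix $V>0$ and a sufficiently small $p$. Equation (5) gives $\lambda=O(\ln N)$ and $c_{\rm th}=\lambda/N$. Hence $B=O(\ln^2N/N)$ and $L=O(\ln^3N/N)$.

Conversely, taking $c=\sqrt{P/N}$ in Theorem 4 gives $m\le2\sqrt{NP}$. Suppose that $L\le N^{-\Omega(1)}$. Then either $P\ge N^{-1/2}$, or the second bound forces $m=\Omega(\ln N)$. In both cases $B\ge P=\Omega(\ln^2N/N)$.

## 6 Necessity of Burning and Negative Payments

The next two theorems concern ordinary equilibria with zero stakes, and they allow the analyst to submit messages in equilibrium. The proofs are in Appendix D.

**Theorem 5.** *Suppose that $\beta\equiv0$, with a budget that may be infinite. In every equilibrium, $\zeta(\sigma_c)=0$ for $F$-almost every $c$. Hence the board is independent of $W$, and $p_e\ge1-\max_w\pi(w)$.*

The reason is that anybody can simulate a second population. If two populations on one board are each paid well, an individual will supply the second. If they are paid badly, the analyst will.

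**Theorem 6.** *There is a constant $K$ such that, if $R\ge0$, every equilibrium satisfies $P\le2Be^{-N/K}$. If moreover $p_e\le\pi_0/2$, then*
$$B\ge\frac{c_N}{8\kappa}\,e^{N/K},\qquad\text{where }F(c_N)=\frac1{4\kappa N}.$$

Thus the budget is exponential in $N$ whenever $c_N=e^{-o(N)}$, as for uniform or log-normal costs. Nonnegative payments also have $L=0$. By Theorem 4, an accurate $V$-robust equilibrium then needs an expected payment of at least $NV/K$.

## 7 Conclusions

The vanishing cost of private data survives unlimited false identities, a self-interested analyst and bounded outside stakes. Negative payments let the budget grow only logarithmically with the stake, and burning removes the analyst's interest in the fines. In a one-round open market, dropping burning destroys all information. Dropping negative payments makes the budget exponentially larger than the expected payment.

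The guarantees have limits. They concern one equilibrium, and uninformative equilibria are not excluded. Apart from Corollary 1, they cover deviations by one player at a time. They also require a known prior, risk neutrality, an escrow that does not censor reports, and participants who can post the deposits. Whether interaction can replace burning is open.

## APPENDIX

## A Proof of Theorem 2

The notation $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in $N$, $F$, $c_{\rm th}$, the admissible $V$ and the law of $Z$.

**Step 1: The cells.** There are at least two distinct posteriors, so $k\ge2$. Each $\mu_s$ is a convex combination of the $\mu_x$ with $x\in\mathcal X$. By Bayes' rule there are numbers $t_{s,x}\ge0$, with $t_{x,x}=1$, such that
$$\theta_w(s)=\sum_{x\in\mathcal X}t_{s,x}\,\theta_w(x)\quad\text{for all }s,w.\tag{A.1}$$
Hence the vectors $\theta_w\in\mathbb R^{\mathcal X}$ are distinct. Summing (A.1) over $s$ gives a linear functional $\phi$, with positive coefficients, such that $\phi(\theta_w)=1$ for all $w$. So no two of these vectors are proportional, and the segments $I_w$ are disjoint.

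Fix $r\in(0,\theta_0]$ such that distinct segments are more than $4r$ apart. If $\kappa<\kappa^*$, then (A.1) allows us to require also that
$$\text{for all }w\ne w'\text{, some }x\in\mathcal X\text{ has }\theta_w(x)>\kappa\theta_{w'}(x)+2r.\tag{A.2}$$
Let $I=\bigcup_wI_w$.

**Lemma 1.** *There is $\eta\in(0,r]$ such that, for every $z\in[1,\kappa]$ and every $y\ge0$ with $|y|\ge r$, some state $w$ has $\operatorname{dist}(z\theta_w+y,I)>2\eta$.*

*Proof.* The function $\max_w\operatorname{dist}(z\theta_w+y,I)$ is continuous in $(z,y)$ and tends to infinity with $|y|$. By compactness, it suffices to show that it has no zero with $|y|\ge r$.

Suppose that $z\theta_w+y=z_w\theta_{\tau(w)}$ for every $w$. Applying $\phi$ gives $z_w=z+\phi(y)$. This is a number $z'>z$ that does not depend on $w$. Therefore
$$\theta_{\tau(w)}-\theta_{\tau(w')}=(z/z')(\theta_w-\theta_{w'}).$$
Choose $w\ne w'$ to minimize $|\theta_w-\theta_{w'}|$. The left side is then nonzero and strictly shorter than this minimum, a contradiction. ∎

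This fixes $\eta$. The cells are disjoint, and on $\mathcal C_w$ we have $\hat w(n)=w$ and $|n|\le(\kappa+1)\lambda$.

**Step 2: Simple channels.** Choose $\delta_0>0$ such that each $h_x$ has mean at most $-\delta_0$ under every $\mu_s$ with $s\ne x$. Take $b\ge\max\{2/(\theta_0\delta_0),e^k\}$. The definition of $g$ gives
$$\bar\theta(x)G(x,x)=1,\qquad\sum_{s\ne x}\bar\theta(s)G(x,s)=-b,$$
$$G(x,x)\le1/\theta_0,\qquad G(x,s)\le1/\theta_0-b\delta_0\le-b\delta_0/2\quad(s\ne x).\tag{A.3}$$

**Lemma 2.** *We have $0<\rho\le1$. For every $c$, the channel $\sigma_c$ maximizes (2) among simple channels. Moreover,*
$$|\nu_w/\lambda-\theta_w|\le\frac1b\Big(k^2+\frac{2k}{\delta_0\theta_0}\Big).$$

*Proof.* Let $Q$ be simple with $\zeta(Q)=\epsilon<\infty$. Since $Q(x\mid s)\ge e^{-\epsilon}Q(x\mid x)$,
$$G(Q)\le(1-be^{-\epsilon})\sum_xQ(x\mid x).\tag{A.4}$$

Let $Q^\epsilon$ be randomized response on $k+1$ outputs, namely the messages and silence. The favored output has probability $e^\epsilon/(e^\epsilon+k)$, and each other output has probability $1/(e^\epsilon+k)$. The favored output is $s$ if $s\in\mathcal X$, and silence otherwise. Then $\zeta(Q^\epsilon)=\epsilon$ and
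$$G(Q^\epsilon)=(1-be^{-\epsilon})\frac{ke^\epsilon}{e^\epsilon+k}.\tag{A.5}$$
By (A.5), $\rho>0$. By (A.4), $G(Q)>0$ requires $\epsilon>\ln b$, so $\rho\le k/\ln b\le1$.

For $c\ge c_{\rm th}=u\rho$, expression (2) is never positive, so silence is optimal.

Now let $c<c_{\rm th}$. The supremum of (2) is positive. It is attained because the simple channels form a compact set and $\zeta$ is lower semicontinuous. We select the maximizer measurably in $c$. A maximizer $Q$ with privacy level $\epsilon$ has $G(Q)>0$, hence $e^\epsilon>b$, and it has $G(Q)\ge G(Q^\epsilon)$. Comparing (A.4) and (A.5) gives
$$\sum_x\big(1-Q(x\mid x)\big)\le k^2/b.$$
Also, (A.3) gives
$$0<G(Q)\le k-\frac{b\delta_0\theta_0}2\sum_x\sum_{s\ne x}Q(x\mid s).$$
The types below $c_{\rm th}$ have probability $\lambda/N$. Averaging the last two bounds over these types proves the estimate for $\nu_w$. ∎

Let $d_0>0$ be half the least distance between two of the vectors $\theta_w/|\theta_w|$. By Lemma 2 and $|\nu_w|\le\lambda$, every sufficiently large $b$ gives
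$$\kappa|\nu_w/\lambda-\theta_w|\le\eta/4,\qquad p_w(x)\ge\theta_0/2,\qquad|p_w-p_{w'}|\ge d_0\quad(w\ne w').\tag{A.6}$$

**Step 3: Several messages when the state is known.** Put $\gamma=4/\theta_0^2$ and
$$f_w(x,n)=g(x,w)-\gamma q_w(x,n).$$
Given $(W,Z)=(w,z)$, the coordinates of $H$ are independent Poisson variables with mean vector $z\nu_w$. This vector is proportional to $p_w$, so
$$\mathbb E[f_w(x,H+a)\mid W=w,Z=z]=f_w(x,a).\tag{A.7}$$
For $a\ne0$, expansion and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_xa_xq_w(x,a)&=\sum_x\frac{(a_x-|a|p_w(x))^2}{p_w(x)}-\sum_x\frac{a_x}{p_w(x)}+|a|\\&\ge\big|a-|a|p_w\big|^2-\frac{2|a|}{\theta_0}.\end{aligned}\tag{A.8}$$

**Lemma 3.** *For a sufficiently large constant $b$, the inequality*
$$\sum_w\mu(w)\sum_xa_xf_w(x,a)\le-|a|$$
*holds if $\mu=\mu_s$ and $|a|\ge2$, and also if $\mu=\pi$ and $|a|\ge1$.*

*Proof.* Let $\mu=\mu_s$ and $m=|a|\ge2$. Suppose first that $a=me_s$. Since $k\ge2$, (A.6) gives $1-p_w(s)\ge\theta_0/2$, and so
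$$\sum_xa_xq_w(x,a)=m(m-1)\Big(\frac1{p_w(s)}-1\Big)\ge\frac{m\theta_0}2.$$
The left side of the lemma is then at most $m/\theta_0-2m/\theta_0\le-m$.

Otherwise some message of $a$ differs from $s$, and (A.3) gives $\sum_xa_xG(x,s)\le m/\theta_0-b\delta_0$. By (A.6), $a/m$ is at distance at least $d_0/2$ from some $p_w$. Every state has $\mu_s(w)\ge\pi_0\theta_0$. By (A.8), the left side of the lemma plus $m$ is at most
$$m\Big(1+\frac{1+2\gamma}{\theta_0}\Big)-\frac{\gamma\pi_0\theta_0d_0^2}{4}m^2-b\delta_0 .$$
The first two terms are bounded above uniformly in $m$ and $b$. The expression is therefore negative for large $b$.

For $\mu=\pi$ and $|a|\ge2$, average over $s$. For $\mu=\pi$ and $|a|=1$, the left side is $1-b\le-1$. ∎

Fix $b$ so that (A.6) and Lemma 3 hold. Then $\rho$ is a constant, so $c_{\rm th}\le u=O(c_{\rm th})$. Also, $|f_w(x,n)|=O(|n|)$ whenever $n_x\ge1$.

**Step 4: The corrections.** Let $T$ be the event $|H/\lambda-Z\theta_W|\le\eta/2$. By (A.6) and the Poisson Chernoff bound, there is a constant $c_0>0$ such that, for large $\lambda$,
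$$\mathbb P(T^c\mid W,Z)\le e^{-c_0\lambda}=\omega.$$
On $T$, both $H$ and $H+e_x$ lie in $\mathcal C_W$ once $\lambda\ge2/\eta$. Since $\mathbb E[|H|^2\mid W,Z]=O(\lambda^2)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|f_W(x,H+a)|\,\mathbb 1_{T^c}\mid W,Z\big]=O(\lambda\sqrt\omega)\qquad(a_x\ge1,\ |a|\le\lambda).\tag{A.9}$$
Take $K\ge4/c_0$. Then $V\le u\,\omega^{-1/4}$, so $V\sqrt\omega=o(u)$. Likewise $\Gamma\sqrt\omega=o(u)$ for any fixed $K_1$.

For each $x$, equation (3) divided by $u$ is a linear system in $\xi(x,\cdot)$. Its matrix has entries $\mathbb P^*(H+e_x\in\mathcal C_{w'}\mid W=w)$, and it is within $2\omega$ of the identity in the maximum row-sum norm. With $\xi=0$, the payment equals $uf_W(x,H+e_x)$ on $T$, and it has absolute value $O(\Gamma+\lambda u)$ everywhere. By (A.7) and (A.9), the right side of the system is $o(1)$. Hence (3) has a unique solution, and $\xi=o(1)$.

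For each $j$, equation (4) is a linear system in $d_j$. Its entry in row $(x,w)$ and column $(x',w')$ is
$$\mathbb E^*\big[\mathbb 1_{\{H+e_x\in\mathcal C_{w'}\}}(H+e_x)_{x'}-\mathbb 1_{\{H\in\mathcal C_{w'}\}}H_{x'}\mid W=w\big].$$
On $T$ the integrand equals $\mathbb 1_{\{x=x',\,w=w'\}}$, and it is always $O(\lambda)$. The matrix is thus within $O(\lambda\omega)$ of the identity. The right side is at most $\omega$ in absolute value, because $\hat w(H+e_x)=\hat w(H)$ on $T$. So there is a unique solution, and $|d_j(x,w)|\le2\omega$.

The matrix does not depend on $j$, and the right sides sum to zero over $j$. Hence $\sum_jd_j=0$. The last term of $\psi$ has absolute value $O(\lambda\omega)$, which is below $\sqrt\omega$. Therefore $\psi(\cdot\mid n)$ is a probability distribution, and
$$\psi(\hat w(n)\mid n)\ge1-|\Omega|\sqrt\omega.\tag{A.10}$$

**Step 5: All deviations.** Consider either an individual with signal $s$ or the analyst, with any stake. Let $D(a)$ be her expected gain, in money and stake together, from submitting $a$ instead of nothing. The analyst's outlay is always $B$. So in both cases the monetary part of $D(a)$ is the expectation of $\langle a,R(H+a)\rangle$ under the player's belief. In that belief $W$ and $Z$ are independent, and every state has probability at least $\pi_0\theta_0$.

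We show that $D(a)<0$ if $|a|\ge2$ for an individual, and if $|a|\ge1$ for the analyst.

*Case $|a|\le r\lambda$.* On $T$, the point $(H+a)/\lambda$ is within $2r$ of $I_W$ and more than $2r$ from every other segment. Hence $\hat w(H+a)=W$, and the board is either in $\mathcal C_W$ or void.

On $T$ we also have $|H+a|\le(\kappa+2)\lambda$. A void board then pays at most $-K_1\lambda u/(\kappa+2)$ per message. For large $K_1$, this is below $uf_W(x,H+a)$. So on $T$,
$$R(x,H+a)\le u\,\big(f_W(x,H+a)+o(1)\big).$$
Off $T$, the payment per message is at most $O(\lambda u)$. By (A.7), (A.9) and Lemma 3, the monetary part of $D(a)$ is at most $-u|a|(1-o(1))$. By (A.10), the stake contributes at most $V(\omega+|\Omega|\sqrt\omega)=o(u)$. Thus $D(a)<0$.

*Case $|a|>r\lambda$.* Fix $Z=z$, and let $w$ be the state given by Lemma 1 for $y=a/\lambda$. The event $T\cap\{W=w\}$ has conditional probability at least $\pi_0\theta_0/2$. On this event the board is void and $|H|\le(\kappa+1)\lambda$, so the player pays at least
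$$\frac{\Gamma|a|}{|a|+(\kappa+1)\lambda}\ge\frac{\Gamma r}{r+\kappa+1}.\tag{A.11}$$
On any board she receives at most $O(\lambda^2u)$, and her stake contributes at most $V$. Hence
$$D(a)\le O(\lambda^2u)+V-\frac{\pi_0\theta_0\,r}{2(r+\kappa+1)}K_1(V+\lambda^2u).$$
This is negative for large $K_1$. We also take $K_1\ge(r+\kappa+1)/r$. The requirements on $K_1$ use only $|\xi|\le1$, so we can fix $K_1$ first and the lower bound on $\lambda$ afterwards.

Silence is therefore optimal for the analyst. Now take any channel of an individual, and replace each submission of two or more messages by silence. This does not lower her expected gain. It does not raise $\zeta$ either, since it is a post-processing. So she may restrict herself to simple channels.

By (3) and (4), $D(e_x)=uG(x,s)$ exactly, for every stake. Her payoff from a simple channel thus equals (2) plus a constant. By Lemma 2, $\sigma_c$ is a best response. ∎

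## B Proofs of Corollary 1, Theorem 3 and Theorem 1

*Proof of Corollary 1.* Suppose that $T$ occurs and $\hat w(H+a)\ne W$. Then $H+a\notin\mathcal C_W$, and $|a|>r\lambda$ by the first case of Step 5. For $w'\ne W$, condition (A.2) gives an $x$ with
$$(H+a)_x/\lambda\ge\theta_W(x)-\eta/2>\kappa\theta_{w'}(x)+\eta.$$
So $H+a\notin\mathcal C_{w'}$. The board is void, and by (A.11) the submission loses at least $V$. ∎

*Proof of Theorem 3.* On $T$ the board lies in $\mathcal C_W$. It is therefore void with probability at most $\omega$, and (A.10) gives $p_e\le\omega+|\Omega|\sqrt\omega$.

A void board has nonpositive total payment. For $n\in\mathcal C_w$, inequality (A.8) with $a=n$ gives
$$\langle n,R(n)\rangle\le u|n|\big(\max|g|+1+2\gamma/\theta_0\big)=O(\lambda u).$$
This bounds $B$.

On a cell, $|R|=O(\lambda u)$ and $\Phi=O(\lambda^2u)$. On a void board, $|R|\le\Gamma/\lambda$ and $\Phi\le\Gamma$. These estimates give the bound on the deposit, and also
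$$L\le O(\lambda^2u)+\Gamma\sqrt\omega=O(\lambda^2u).$$
Finally, $u=O(c_{\rm th})$. ∎

*Proof of Theorem 1.* Write $\ell(t)=\ln(e(1+V/t)/p)\ge1$, and take $K=K_0^2$. The function $NF(t)-K_0\ell(t)$ is continuous. It is negative near $0$ and nonnegative at $t=c$. So (5) has a solution $c_{\rm th}\in(0,c]$.

For this choice $\lambda\ge K_0$, $V\le c_{\rm th}e^{\lambda/K_0}$ and $e^{-\lambda/K_0}\le p$. Theorems 2 and 3 therefore apply. Since $t\ell(t)$ is increasing,
$$B\le K_0^2\,c_{\rm th}\ell(c_{\rm th})\le Kc\,\ell(c).$$
If $F$ is positive on $(0,\infty)$, every fixed $c$ meets the hypothesis for large $N$. The last claim follows because $c\,\ell(c)\to0$ as $c\to0$. ∎

## C Proof of Theorem 4

Let $\alpha_w(a)$ be $N$ times the probability that an individual submits $a$ in state $w$. Given $(W,Z)=(w,z)$, the submissions form a Poisson process with intensity $z\alpha_w$. Fix two states $w\ne w'$, and write
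$$\alpha_w=\alpha+\delta,\qquad\alpha_{w'}=\alpha+\delta',\qquad\alpha=\min\{\alpha_w,\alpha_{w'}\}.$$
The measures $\delta$ and $\delta'$ have the same total mass, which we call $\Delta$.

Any two output laws of a channel with privacy level $\epsilon$ are within total variation distance $\min\{1,\epsilon\}$. Using (1),
$$\Delta\le N\,\mathbb E\min\{1,\zeta(\sigma_C)\}\le NF(c)+\frac Nc\,\mathbb E[C\zeta(\sigma_C)]\le m.\tag{C.1}$$

**Step 1: The error.** Given $Z=z$, the process in state $w$ is the sum of independent processes with intensities $z\alpha$ and $z\delta$. The second is empty with probability at least $e^{-\kappa\Delta}$. The same holds in state $w'$ with $\delta'$.

So the two laws of the board both dominate $e^{-\kappa\Delta}$ times one common probability law. Under that law, the events $\hat W\ne w$ and $\hat W\ne w'$ have probabilities summing to at least $1$. Hence $p_e\ge\pi_0e^{-\kappa\Delta}\ge\pi_0e^{-\kappa m}$.

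**Step 2: An attack.** Assume now that the equilibrium is $V$-robust and that $p_e\le\pi_0^2/(16(\kappa+1))$. Consider an individual with stake $V\mathbb 1_{\{\hat W\ne W\}}$. Averaged over her cost, the equilibrium error probability under her belief is
$$\mathbb E[M\mathbb 1_{\{\hat W\ne W\}}]/\bar N\le\sqrt{(\kappa+1)p_e}\le\pi_0/4 .$$
Here we used the Cauchy–Schwarz inequality and $\mathbb EM^2\le(\kappa+1)\bar N^2$.

She can deviate as follows, at no privacy cost. She draws $(t,t')$ uniformly from $[0,8\kappa]^2$. She then samples a Poisson process of submissions with intensity $t\delta+t'\delta'$ and submits their sum.

Given $Z=z$, the combined intensity is $z\alpha+(z+t)\delta+t'\delta'$ in state $w$. In state $w'$ it is $z\alpha+t\delta+(z+t')\delta'$. The two pairs of coefficients are uniform on squares that overlap in a fraction $(1-z/(8\kappa))^2\ge3/4$ of their area. The error probabilities in the two states therefore sum to at least $3/4$, and the overall error probability is at least $3\pi_0/4$.

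Her payment is at least $-\Phi(n)$. The deviation is unprofitable for every cost, and $\mathbb EU(C)\le P/N$ by (1). Averaging over her cost gives
$$\pi_0V/2\le P/N+\mathbb E^*_{\rm attack}\Phi(n).\tag{C.2}$$

**Step 3: Change of measure.** Fix $t,t'$ and $(W,Z)=(w'',z)$, where $w''$ is any state. The attack changes the intensity from $z\alpha_{w''}$ to $z\alpha_{w''}+\chi$, where $\chi=t\delta+t'\delta'$.

Full support of the signals gives $\delta+\delta'\le\max\{\alpha_w,\alpha_{w'}\}\le\alpha_{w''}/\theta_0$. Under the original law, the likelihood ratio of the two Poisson processes has second moment
$$\exp\Big(\sum_a\frac{\chi(a)^2}{z\alpha_{w''}(a)}\Big)\le\exp\big(128\kappa^2\Delta/\theta_0\big).$$
By the Cauchy–Schwarz inequality and $Z/\mathbb EZ\le\kappa$,
$$\mathbb E^*_{\rm attack}\Phi(n)\le\sqrt\kappa\,L\exp(64\kappa^2\Delta/\theta_0).$$
Together with (C.1) and (C.2), this proves the second bound. ∎

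## D Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $H$, $H^*$ and $A$ be independent. Here $H$ has the law of the individuals' total submission under $\mathbb P$, and $H^*$ has the law of the others' total submission under $\mathbb P^*$. Each is generated with its own draw of $(W,Z)$. The variable $A$ has the law of the analyst's submission. Put
$$Y=\mathbb E\langle H,R(H+H^*+A)\rangle .$$

An individual faces $H^*+A$ and can submit a simulated copy of $H$. This costs her no privacy and pays $Y$. So $U(c)\ge Y$ for every $c$.

The analyst faces $H$ and can add a simulated copy of $H^*$ to $A$. Since nothing is burned, her net cost becomes $Y$. So $Y\ge P$.

By (1), $\bar N\ge1$ and $U\ge0$,
$$\mathbb EU(C)\ge Y\ge P\ge\mathbb EU(C)+\bar N\,\mathbb E[C\zeta(\sigma_C)].$$
All terms are finite. Since $C>0$, it follows that $\zeta(\sigma_C)=0$ almost surely. The submissions then do not depend on the signals, so $\hat W$ is independent of $W$. ∎

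*Proof of Theorem 6.* Let $t=4e^2/\pi_0$. We prove $P\le2Be^{-N/(2t^2)}$. For $N<t^2$ this follows from $P\le B$, so assume $N\ge t^2$.

Let $r_w(i)\in[0,B]$ be the expected total payment to $i$ individuals who follow $\sigma$ in state $w$, when the analyst submits $A$. Let $\Pi_w(m)$ be the average of $r_w(i)$ when $i$ is Poisson with mean $m$. Then $P=\mathbb E\,\Pi_W(NZ)$. Put $P'=\mathbb E\,\Pi_W(NZ+t)$.

An individual can draw a state $W'$ from $\pi$, simulate a Poisson population of mean $t$ in that state, and submit all its messages. Given $W'=W$ and $Z$, the real and simulated individuals together form a Poisson population of mean $NZ+t$. Each member is a simulated one with probability $t/(NZ+t)$, independently of the submissions.

Payments are nonnegative, so the deviation earns at least
$$\pi_0\,\mathbb E\Big[\frac Z{\mathbb EZ}\cdot\frac t{NZ+t}\,\Pi_W(NZ+t)\Big]\ge\frac{\pi_0t}{2\bar N}P'.$$
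It costs no privacy, so it earns at most $\mathbb EU(C)\le P/\bar N$. Hence $P'\le P/(2e^2)$.

Next let $m\ge t^2$ and $i\ge m(1-1/t)$. The ratio of the Poisson probabilities of $i$ under the means $m$ and $m+t$ is
$$e^t\Big(\frac m{m+t}\Big)^i\le\exp\Big(t-\frac{it}{m+t}\Big)\le\exp\Big(\frac{t^2+m}{m+t}\Big)\le e^2 .$$
Under the mean $m$, the remaining values of $i$ have probability at most $e^{-m/(2t^2)}$, by the Chernoff bound. Taking $m=NZ$ gives
$$P\le e^2P'+Be^{-N/(2t^2)}\le P/2+Be^{-N/(2t^2)},$$
which is the first claim.

Finally, suppose that $p_e\le\pi_0/2$. The first part of Theorem 4, with $c=c_N$, gives
$$\frac1{4\kappa}+\frac P{c_N}\ge\frac{\ln2}\kappa .$$
So $P\ge c_N/(4\kappa)$, and the bound on $B$ follows from the first claim. ∎
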